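# The Last Iterate of Stochastic Multi-Gradient Descent: A Sharp Convergence Criterion and a Near-Optimal Convex Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (2026) showed that stochastic multi-gradient descent (SMG), run with a constant stepsize and linearly growing mini-batches, has expected squared Pareto-stationarity (PS) measure $\widetilde O(T^{-1})$ at a randomly chosen iterate. This note asks whether the iterates themselves approach Pareto stationarity. They need not. For stepsizes $\alpha_t$ and batch sizes $B_t$, the measure tends to zero almost surely on every smooth problem if and only if $\sum_t\alpha_t/B_t<\infty$. Linear growth just misses this condition. On an open set of smooth, coercive, two-objective problems in the plane, SMG then circles forever, and $\Theta(\log T)$ of its first $T$ iterates are far from stationary. On another problem, the expected squared measure of the last iterate grows like $\log T$ along a subsequence, which is the fastest growth possible.

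> The failure comes from a potential with a negative weight. Where $f_1$ carries twice the noise of $f_2$, SMG descends the noiseless function $2f_2-f_1$, and so it moves along the Pareto set. Exchanging the roles of the objectives elsewhere closes a loop.

Convexity removes the failure. For convex objectives, arbitrary gradient errors accumulate only logarithmically in the PS measure. As a result, the last iterate attains $\widetilde O(T^{-1})$ under linear batch growth, both in expectation and almost surely.

**Mathematics Subject Classification (2020):** 90C29, 90C15, 90C26, 90C25.

**Keywords:** multi-objective optimization, stochastic multi-gradient descent, Pareto stationarity, last iterate, growing mini-batches.

## 1 Introduction

The multi-gradient descent algorithm (MGDA) decreases several objectives at once by moving against the shortest convex combination of their gradients (Mukai, 1980; Fliege & Svaiter, 2000; Désidéri, 2012). SMG applies the same rule to mini-batch gradients. The rule is nonlinear, so the resulting direction is biased, and SMG lets the batches grow to make the bias vanish (Liu & Vicente, 2024).

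Chen (2026) proved that linear growth gives the rate $\widetilde O(T^{-1})$ for the squared PS measure. The bound concerns a random iterate, and that paper points out that it gives no guarantee for the terminal one. In practice, the terminal iterate is the one that is kept. We therefore ask whether the random output is only a convenience of the analysis.

For one objective and a sufficiently regular loss, vanishing gradient errors force the gradients along the whole trajectory to vanish (Remark 1). We show that this fails for two objectives, and we determine exactly which schedules prevent the failure. We then show that for convex objectives the last iterate loses at most a logarithmic factor against Chen's bound.

Section 2 gives the setting and three lemmas, Section 3 proves the main results, Section 4 discusses related work, and Section 5 concludes. Appendix A compares the guarantees. Appendix B shows that the last iterate can diverge in expectation.

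## 2 Problem setting and notation

Let $S$ be a finite dataset. Let $f_{z,m}:\mathbb R^p\to\mathbb R$ be the loss of datum $z$ for objective $m\in[M]$, where $M\ge2$. Write $f_m$ for the average of $f_{z,m}$ over $S$, and $\nabla F_S(x)$ for the matrix with columns $\nabla f_m(x)$. Let $\Delta^M$ be the probability simplex. For $Q=[q_1,\dots,q_M]$, set
$$
\lambda_Q^\star\in\arg\min_{\lambda\in\Delta^M}\|Q\lambda\|,\qquad d_Q:=-Q\lambda_Q^\star,\qquad r(Q):=\|d_Q\|.
$$
The squared empirical PS measure is $R_S(x):=r(\nabla F_S(x))^2$. It vanishes exactly at the Pareto-stationary points.

### 2.1 Stochastic multi-gradient descent

At iteration $t$, SMG draws $B_t$ samples and averages their gradients at $x_t$ to form $Q_t=[q_{t,1},\dots,q_{t,M}]$. It then sets
$$
\lambda_t:=\lambda^\star_{Q_t},\qquad d_t:=d_{Q_t},\qquad x_{t+1}:=x_t+\alpha_td_t. \tag{1}
$$
The point $x_0$ is deterministic, and $\mathcal F_t$ denotes the history before batch $t$ is drawn. We use the assumptions of Chen (2026), with the variance bound in its per-sample form.

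**Assumption 1.** Every $f_{z,m}$ is $L$-smooth, and every $f_m$ is bounded below.

**Assumption 2.** Samples are drawn independently and uniformly from $S$. For all $x$ and $m$, $\mathbb E_z\|\nabla f_{z,m}(x)-\nabla f_m(x)\|^2\le\sigma^2$.

| Notation | Description |
|---|---|
| $r_t$ | $\sqrt{R_S(x_t)}$ |
| $\epsilon_t$ | $\max_m\lVert q_{t,m}-\nabla f_m(x_t)\rVert$ |
| $A_T$ | $\sum_{t<T}\alpha_t$ |
| $V_T$ | $\sum_{t<T}\alpha_t/B_t$ |
| $\Delta_0$ | $\min_m\,(f_m(x_0)-\inf f_m)$ |

A schedule $(\alpha_t,B_t)$ is *admissible* if it is deterministic, $0<\alpha_t\le1/(2L)$, and $A_T\to\infty$. Let $\tau<T$ be an independent index with $\Pr(\tau=t)=\alpha_t/A_T$. Under Assumptions 1–2, Theorem 1 of Chen (2026) gives
$$
\mathbb E R_S(x_\tau)=\frac1{A_T}\sum_{t<T}\alpha_t\,\mathbb E r_t^2\le\frac{8\Delta_0+(4+2M)\sigma^2V_T}{A_T}. \tag{2}
$$

Assumption 2 implies $\mathbb E\epsilon_t^2\le M\sigma^2/B_t$. It also bounds every single-sample error by $\sqrt{|S|}\,\sigma$. Hoeffding's inequality, applied conditionally to each coordinate, and the Borel–Cantelli lemma therefore give
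$$
\epsilon_t^2=O(t^{-1}\log t)\quad\text{almost surely, if }B_t\ge b(t+1)\text{ for some }b>0. \tag{3}
$$

### 2.2 Auxiliary lemmas

The first lemma restates the tools of Chen (2026) in the form that we need.

**Lemma 1 (One-step facts).** *Suppose that the objectives are $L$-smooth and $\alpha_t\le1/(2L)$. For every $m$:*

*(a) $q_{t,m}^\top d_t\le-\|d_t\|^2$, with equality if $\lambda_{t,m}>0$;*

*(b) $|r(Q)-r(Q')|\le\max_k\|q_k-q'_k\|$ for all $Q,Q'$;*

*(c) $f_m(x_{t+1})\le f_m(x_t)-\frac18\alpha_tr_t^2+\frac34\alpha_t\epsilon_t^2$.*

*Proof.* The inequalities in (a) say that $-d_t$ is the projection of the origin onto the convex hull of the columns. Their $\lambda_t$-weighted average is an equality, so each one with positive weight is an equality. Part (b) follows from $\|(Q-Q')\lambda\|\le\max_k\|q_k-q_k'\|$ on $\Delta^M$.

For (c), smoothness and (a) bound $f_m(x_{t+1})-f_m(x_t)$ by
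$$
\alpha_t\left(-\tfrac34\|d_t\|^2+\epsilon_t\|d_t\|\right)\le\alpha_t\left(-\tfrac14\|d_t\|^2+\tfrac12\epsilon_t^2\right).
$$
By (b), $\|d_t\|^2\ge r_t^2/2-\epsilon_t^2$. ∎

The equality in (a) lets us give an objective a negative weight. To use this, take $M=2$ and $S=(+1,-1)$, and write $f_{z,m}=f_m+zn_m$. If $\bar z_t$ is the mean of batch $t$, then
$$
q_{t,m}=\nabla f_m(x_t)+\bar z_t\nabla n_m(x_t).
$$
The variable $\bar z_t\in[-1,1]$ is symmetric and independent of $\mathcal F_t$. It satisfies $\mathbb E\bar z_t^2=1/B_t$ and $\mathbb E\bar z_t^4\le3/B_t^2$.

Fix a function $\phi$ and a number $\eta\in(0,1/4]$. At a point $x$, put $g_m=\nabla f_m(x)$, $u_m=\nabla n_m(x)$ and $u=\max_m\|u_m\|$. Call $x$ a *free point* if
$$
\|\nabla\phi(x)\|\ge\tfrac12,\qquad \|g_m-\nabla\phi(x)\|+u\le\tfrac1{10}\quad(m=1,2). \tag{4}
$$
Call $x$ a *trading point* if there are an ordering $(i,j)$ of $\{1,2\}$ and a unit vector $\nu\perp g_1-g_2$ such that
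$$
\begin{gathered}
\nabla\phi(x)=2g_j-g_i,\qquad \sqrt{R_S(x)}+2u<\|g_j\|,\\
\|2u_j-u_i\|\le\eta/4,\qquad \nu^\top u_m\ge\eta\quad(m=1,2).
\end{gathered}\tag{5}
$$

**Lemma 2 (A potential with a negative weight).** *Let $\alpha_t\le1/(2L)$. Suppose that, for every realization of the batches, each iterate is a free or trading point and $\|\nabla^2\phi\|\le L$ on each segment $[x_t,x_{t+1}]$. Then*
$$
\phi(x_T)\le\phi(x_0)-\frac{\eta^2}{8}V_T+N_T, \tag{6}
$$
*where $N_T$ is a martingale with $N_0=0$ and $\mathbb E(N_{t+1}-N_t)^2\le(\alpha_t/B_t)^2$.*

*Proof.* Define
$$
W_t:=\tfrac12\min\{\|d_t\|^2,\eta^2\bar z_t^2\}-\tfrac1{16}\eta^2\bar z_t^2 .
$$
We show that
$$
\phi(x_{t+1})-\phi(x_t)\le-\alpha_tW_t,\qquad \mathbb E[W_t\mid\mathcal F_t]\ge\frac{\eta^2}{8B_t}. \tag{7}
$$
In both cases below, we start from $\phi(x_{t+1})-\phi(x_t)\le\alpha_t\big(\nabla\phi(x_t)^\top d_t+\frac14\|d_t\|^2\big)$.

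At a free point, $\|d_t+\nabla\phi(x_t)\|\le\frac1{10}$ and $\|d_t\|\ge\frac25$. Hence $\nabla\phi(x_t)^\top d_t\le-\frac34\|d_t\|^2$ and $\|d_t\|\ge\eta|\bar z_t|$. These give (7).

At a trading point, Lemma 1(b) and (5) give
$$
\|d_t\|\le r_t+u<\|g_j\|-u\le\|q_{t,j}\|.
$$
Thus $\lambda_{t,i}>0$, and Lemma 1(a) yields $(2q_{t,j}-q_{t,i})^\top d_t\le-\|d_t\|^2$. The vector $2q_{t,j}-q_{t,i}$ differs from $\nabla\phi(x_t)$ by at most $\eta|\bar z_t|/4$. Therefore
$$
\frac{\phi(x_{t+1})-\phi(x_t)}{\alpha_t}\le-\tfrac34\|d_t\|^2+\tfrac14\eta|\bar z_t|\,\|d_t\|\le-\tfrac12\|d_t\|^2+\tfrac1{16}\eta^2\bar z_t^2\le-W_t .
$$

For the conditional mean, fix $\zeta\ge0$. Let $d^\pm$ and $\lambda^\pm$ be the direction and weights obtained when $\bar z_t=\pm\zeta$. Since $\nu^\top g_1=\nu^\top g_2$,
$$
\nu^\top(d^--d^+)=\zeta\sum_m(\lambda_m^++\lambda_m^-)\,\nu^\top u_m\ge2\eta\zeta .
$$
So at least one of $d^\pm$ has norm at least $\eta\zeta$. By symmetry of $\bar z_t$, we get $\mathbb E[W_t\mid\mathcal F_t]\ge(\frac14-\frac1{16})\eta^2/B_t$. This proves (7).

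Now sum (7) and set $N_T=\sum_{t<T}\alpha_t(\mathbb E[W_t\mid\mathcal F_t]-W_t)$. The variance bound follows from $|W_t|\le\eta^2\bar z_t^2/2$. ∎

Only increments of $\phi$ along the steps enter this proof. The lemma therefore also applies to a multivalued $\phi$ with a single-valued gradient.

The last lemma concerns convex objectives. It allows arbitrary matrices $Q_t$ in (1).

**Lemma 3 (Window inequality).** *Let every $f_m$ be convex and $L$-smooth, and let $\alpha_t=\alpha\le1/(2L)$. For all $s\le T$,*
$$
\sum_{t=s}^T\|d_t\|^2\le\sum_{t=s}^T\big(r_s^2+2r_s\epsilon_t+2\epsilon_t^2\big). \tag{8}
$$

*Proof.* Let $\lambda$ and $d$ be the MGDA weights and direction of the exact matrix $\nabla F_S(x_s)$. Set $f=\sum_m\lambda_mf_m$, so that $\nabla f(x_s)=-d$ and $\|d\|=r_s$. The function
$$
h(x):=f(x)-f(x_s)+d^\top(x-x_s)
$$
is convex, nonnegative and $L$-smooth. Both $h$ and $\nabla h$ vanish at $x_s$.

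Put $D_t:=h(x_t)-\alpha\nabla h(x_t)^\top d$, so that $D_s=0$. Convexity at $x_{t+1}$ and smoothness at $x_t$ give
$$
D_{t+1}\le h(x_{t+1}-\alpha d)\le D_t+\alpha\left(\nabla h(x_t)^\top d_t+\tfrac14\|d_t-d\|^2\right).
$$
Chaining these inequalities and using $h(x_{T+1}-\alpha d)\ge0$, we obtain
$$
0\le\sum_{t=s}^T\left(\nabla h(x_t)^\top d_t+\tfrac14\|d_t-d\|^2\right). \tag{9}
$$

By Lemma 1(a), $\nabla f(x_t)^\top d_t\le-\|d_t\|^2+\epsilon_t\|d_t\|$. Each summand in (9) is therefore at most
$$
\begin{aligned}
&-\|d_t\|^2+d^\top d_t+\epsilon_t\|d_t\|+\tfrac14\|d_t-d\|^2\\
&\qquad=\tfrac12\big(r_s^2-\|d_t\|^2\big)-\tfrac14\|d_t-d\|^2+\epsilon_t\|d_t\|\\
&\qquad\le\tfrac12\big(r_s^2-\|d_t\|^2\big)+r_s\epsilon_t+\epsilon_t^2 .
\end{aligned}
$$
The last line uses $\|d_t\|\le r_s+\|d_t-d\|$ and Young's inequality. Substitution into (9) proves (8). ∎

## 3 Last-iterate convergence to empirical Pareto stationarity

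### 3.1 Nonconvex objectives

We measure the time spent far from stationarity by
$$
\Gamma_T:=\sum_{t<T}\alpha_t\,\mathbf 1\{R_S(x_t)\ge1/8\}.
$$

**Theorem 1 (SMG can circle forever).** *There exist constants $L,c>0$, a compact annulus $K\subset\mathbb R^2$, and a problem with two objectives and two data points that satisfies Assumptions 1–2 and has the following properties. All sample losses are $C^\infty$ and equal $\|x\|^2/2$ outside a compact set. For every $x_0\in K$ and every admissible schedule with $V_T\to\infty$, the iterates remain in $K$. Almost surely, they wind around the origin infinitely often, and*
$$
c\le\liminf_{T\to\infty}\frac{\Gamma_T}{V_T}\le\limsup_{T\to\infty}\frac{\Gamma_T}{V_T}\le48. \tag{10}
$$
*The conclusions about the iterates persist under all sufficiently small $C^2$ perturbations of the four sample losses.*

In particular, take a constant stepsize and $B_t=\Theta(t+1)$. Then almost surely $\Theta(\log T)$ of the first $T$ iterates satisfy $R_S(x_t)\ge1/8$, although the gradient errors tend to zero by (3).

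*Proof.* **Step 1: The problem.** Choose a smooth $2\pi$-periodic function $H\ge-1$ with mean zero, such that $H(\theta)=-1$ whenever $\operatorname{dist}(\theta,2\pi\mathbb Z)\ge\pi/4$. Let $h_1,h_2$ be antiderivatives of $H(\theta)$ and $H(\theta-\pi)$. Both are periodic. At each $\theta$, at least one of $h_1',h_2'$ equals $-1$.

Choose a smooth $2\pi$-periodic function $a_1$ with values in $[1,2]$. Let it equal $2$ within distance $\pi/3$ of $2\pi\mathbb Z$, and $1$ within distance $\pi/3$ of $\pi+2\pi\mathbb Z$. Put $a_2=3-a_1$.

Use the coordinates $x=(1+y)(\cos\theta,\sin\theta)$. For $|y|\le1/2$, define
$$
f_m=\tfrac12y^2+h_m(\theta),\qquad n_m=2\eta\,a_m(\theta)\,y,\qquad \phi=\tfrac12y^2-3\theta-h_1(\theta)-h_2(\theta). \tag{11}
$$
Extend $f_m$ and $n_m$ smoothly to $\mathbb R^2$, with $f_m=\|x\|^2/2$ and $n_m=0$ outside a compact set. The losses $f_{z,m}=f_m+zn_m$ satisfy Assumptions 1–2 for all large $L$.

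The function $\phi$ is multivalued, but its gradient is not. In the orthonormal frame $(e_\theta,e_y)$,
$$
g_m=\Big(\frac{h_m'}{1+y},\,y\Big),\qquad u_m=2\eta\Big(\frac{a_m'\,y}{1+y},\,a_m\Big),\qquad \nabla\phi=\Big(\frac{-3-h_1'-h_2'}{1+y},\,y\Big).
$$

**Step 2: Points near the unit circle are free or trading.** Suppose first that $\max(h_1',h_2')\le-39/40$. At $y=0$, we have $\|\nabla\phi\|\ge1$ and $\|g_m-\nabla\phi\|\le1/20$. Thus (4) holds with a uniform margin when $|y|$ and $\eta$ are small.

Suppose instead that $h_i'\ge-39/40$ for some $i$, and let $j$ be the other index. Then $h_j'=-1$, and locally $a_i=2$ and $a_j=1$. Hence, for every $y$,
$$
\nabla\phi=2g_j-g_i,\qquad u_i=4\eta e_y,\qquad u_j=2\eta e_y,\qquad e_y\perp g_1-g_2 .
$$
At $y=0$, we also have
$$
\sqrt{R_S}=\max(0,-h_i')\le\tfrac{39}{40},\qquad\|g_j\|=1,\qquad\|g_1-g_2\|\ge\tfrac1{40}.
$$
Thus (5) holds with $\nu=e_y$ when $|y|$ and $\eta$ are small.

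Fix $y_0\in(0,1/4]$ and then $\eta\in(0,y_0/32]$ so small that these conclusions hold on $K:=\{|y|\le y_0\}$, with $u\le1/2$ there. Every inequality in (4) or (5) that we use then has a positive margin that is uniform on $K$.

**Step 3: Perturbations.** Write perturbed losses as $\tilde f_m+z\tilde n_m$, and set
$$
\tilde\phi:=\phi+\sum_{m=1}^2\big(5-3a_m(\theta)\big)(\tilde f_m-f_m).
$$
In the second case of Step 2, the two coefficients are locally equal to $-1$ for $m=i$ and $2$ for $m=j$. So the identity $\nabla\tilde\phi=2\nabla\tilde f_j-\nabla\tilde f_i$ holds exactly. In that case $\|g_1-g_2\|$ is bounded away from zero, so the unit normal $\nu$ changes only slightly.

All the inequalities have a margin, so they survive small perturbations. The rest of the proof covers the perturbed problem as well, and we drop the tildes.

**Step 4: The annulus is invariant.** On $K$, each possible column $q_{t,m}$ has norm at most some constant $C\ge1$. Its radial component is within $y_0/4$ of $y$. The same holds for $-d_t$, which is a convex combination of the columns.

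Take $L$ so large that $1/(2L)\le y_0/(4C^2)$ and $\|\nabla^2\phi\|\le L$ on $\{|y|\le1/2\}$. The tangential part of a step increases the radius by at most $C^2\alpha_t^2$. Therefore
$$
|y(x_{t+1})|\le(1-\alpha_t)|y(x_t)|+\alpha_ty_0/4+C^2\alpha_t^2\le y_0 .
$$
Each step has length at most $1/4$, so its segment lies in $\{|y|\le1/2\}$. The angle thus has a continuous lift $\theta_t\in\mathbb R$, and
$$
|\theta_{t+1}-\theta_t|\le2C\alpha_t\le1/2. \tag{12}
$$

**Step 5: Counting turns.** Lemma 2 now applies. Since $\alpha_t/B_t=V_{t+1}-V_t$ is bounded,
$$
\sum_t\frac{(\alpha_t/B_t)^2}{V_{t+1}^2}<\infty .
$$
Martingale convergence and Kronecker's lemma give $N_T/V_T\to0$ almost surely. Because $\phi=-3\theta+O(1)$ on $K$, inequality (6) yields
$$
\liminf_{T\to\infty}\theta_T/V_T\ge\eta^2/24 .
$$

Every point of $K$ with $\theta\in[\pi/4,3\pi/4]+2\pi\mathbb Z$ is free. By (4), such a point has $R_S\ge4/25>1/8$. By (12), when the iterates cross one copy of this sector, the steps that start inside it cover an angle of at least $\pi/2-1/2>1$. Their stepsizes therefore sum to at least $1/(2C)$. Hence $\Gamma_T\ge\theta_T/(4\pi C)-O(1)$, which proves the lower bound in (10).

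For the upper bound, Lemma 1(c) and $\epsilon_t\le|\bar z_t|$ give
$$
\Gamma_T\le64\Delta_0+48\sum_{t<T}\alpha_t\bar z_t^2 .
$$
The same martingale argument shows that $V_T^{-1}\sum_{t<T}\alpha_t\bar z_t^2\to1$ almost surely. ∎

By (2), the random output converges whenever $V_T/A_T\to0$. The last iterate requires $V_T$ itself to stay bounded.

**Theorem 2 (Sharp criterion).** *Fix $L>0$, $M\ge2$, $p\ge2$ and an admissible schedule. Then $R_S(x_t)\to0$ almost surely, for every problem satisfying Assumptions 1–2 and every $x_0$, if and only if*
$$
\sum_{t=0}^\infty\frac{\alpha_t}{B_t}<\infty .
$$

*Proof.* Suppose that the sum diverges. Multiplying all losses by a constant is equivalent to rescaling the stepsizes, so Theorem 1 gives a counterexample for any $L$. For $M>2$, repeat one objective. For $p>2$, let the losses ignore the additional coordinates.

Suppose that the sum converges. By (2) and $\mathbb E\epsilon_t^2\le M\sigma^2/B_t$, the series $\sum_t\alpha_t(r_t^2+\epsilon_t^2)$ is finite almost surely. Lemma 1(b) gives
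$$
|r_{t+1}-r_t|\le L\alpha_t\|d_t\|\le L\alpha_t(r_t+\epsilon_t).
$$
Hence $|r_{t+1}^2-r_t^2|\le5L\alpha_t(r_t^2+\epsilon_t^2)$, and $r_t^2$ converges. Its limit is zero because $\sum_t\alpha_tr_t^2<\infty$ and $A_T\to\infty$. ∎

For a constant stepsize, batches of order $t\log t$ thus fail, while batches of order $t(\log t)^{1+\delta}$ succeed for every $\delta>0$.

**Remark 1 (Why two objectives are needed in Theorem 1).** Let $f$ be any fixed convex combination of the two objectives in Theorem 1. Stochastic gradient descent on $f$, with a constant admissible stepsize and linear batch growth, satisfies $\nabla f(x_t)\to0$ almost surely.

This follows from a standard argument. By (3) and Lemma 1(c) with one objective, a step can increase $f$ only by $o(1)$, and only where $\|\nabla f\|=o(1)$. So $f(x_t)$ is bounded, and it crosses each regular value of $f$ upward only finitely often. Regular values are dense by Sard's theorem. Hence $f(x_t)$ converges, and Lemma 1(c) gives the claim.

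A smooth scalar loss is constant along a curve of stationary points. Two objectives can instead be traded along a curve of Pareto-stationary points. Arbitrarily small noise can use such trades to regain the height lost in each descent.

### 3.2 Convex objectives

With exact gradients, each MGDA step is a gradient step on a convex combination of the objectives. For convex objectives, $r_t$ is then nonincreasing. A step-by-step perturbation of this fact costs $\sum_t\epsilon_t$, which is of order $\sqrt T$ under linear batch growth. The next theorem replaces that sum by its largest term times a logarithm.

**Theorem 3 (Errors accumulate logarithmically).** *Let every $f_m$ be convex and $L$-smooth. Run (1) with $\alpha_t=\alpha\le1/(2L)$ and arbitrary matrices $Q_t$. Then, for all $s<T$,*
$$
r_T\le r_s+4\big(1+\log(T-s)\big)\max_{s\le t<T}\epsilon_t. \tag{13}
$$
*For random square-integrable $Q_t$, the same inequality holds with $r_T$, $r_s$ and each $\epsilon_t$ replaced by their $L^2$ norms.*

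*Proof.* Let $[X]$ denote $|X|$ for the first statement and $(\mathbb EX^2)^{1/2}$ for the second. The matrix $Q_T$ does not affect $x_T$, so we may take $Q_T=\nabla F_S(x_T)$. Then $\epsilon_T=0$. Define
$$
e:=\max_{s\le t<T}[\epsilon_t],\qquad \rho_t:=\big[\|d_t\|\big],\qquad \bar\rho_k:=\Big(\frac1{T-k+1}\sum_{t=k}^T\rho_t^2\Big)^{1/2}.
$$

Apply Lemma 3 on the window $[k,T]$, where $s\le k\le T$. In the random case, take expectations and use the Cauchy–Schwarz inequality. This gives $\bar\rho_k^2\le[r_k]^2+2e[r_k]+2e^2$. Lemma 1(b) gives $[r_k]\le\rho_k+e$, and so
$$
\bar\rho_k\le[r_k]+\sqrt2\,e\le\rho_k+\tfrac52e. \tag{14}
$$
In particular, $\bar\rho_k^2-\rho_k^2\le5e\bar\rho_k$. For $k<T$, it follows that
$$
\bar\rho_{k+1}^2=\bar\rho_k^2+\frac{\bar\rho_k^2-\rho_k^2}{T-k}\le\Big(\bar\rho_k+\frac{5e}{2(T-k)}\Big)^2 .
$$
Take square roots, sum over $k$, and use (14) at $k=s$:
$$
[r_T]=\bar\rho_T\le[r_s]+\sqrt2\,e+\tfrac52e\big(1+\log(T-s)\big).
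$$
Since $\sqrt2+5/2<4$, this proves both statements. ∎

**Corollary 4 (Last-iterate rate under linear batch growth).** *Suppose that Assumptions 1–2 hold and every $f_m$ is convex. Let $\alpha_t=\alpha\le1/(2L)$ and $B_t\ge b(t+1)$. Then, for every $T\ge1$,*
$$
\mathbb E R_S(x_T)\le\frac{32\Delta_0}{\alpha T}+\frac{80M\sigma^2(1+\log T)^2}{bT}. \tag{15}
$$
*Moreover, $R_S(x_T)=O(T^{-1}\log^3T)$ almost surely.*

*Proof.* Some index $s$ with $\lfloor T/2\rfloor\le s<T$ satisfies $\mathbb Er_s^2\le2\,\mathbb ER_S(x_\tau)$. For $t\ge s$, we have $\mathbb E\epsilon_t^2\le2M\sigma^2/(bT)$. Squaring the $L^2$ form of (13) gives
$$
\mathbb ER_S(x_T)\le4\,\mathbb ER_S(x_\tau)+\frac{64M\sigma^2(1+\log T)^2}{bT}.
$$
Now (15) follows from (2), $V_T\le\alpha(1+\log T)/b$ and $4+2M\le4M$.

For the second claim, Lemma 1(c) and (3) give $\sum_{t<T}r_t^2=O(\log^2T)$ almost surely. So some index $s$ in the same range satisfies $r_s^2=O(T^{-1}\log^2T)$. Apply the pathwise form of (13) together with (3). ∎

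**Remark 2 (Scope and optimality).** Corollary 4 needs no bounded gradients, bounded domain, attained minimum, or regularity of the weights. The sample losses may be nonconvex.

The power of $T$ cannot be improved when $B_t=\Theta(t+1)$. Indeed, let every objective have the losses $\frac12x^2+zx$ on $\mathbb R$, with $z=\pm1$. The last batch alone gives $\mathbb ER_S(x_T)\ge\alpha^2/B_{T-1}$.

## 4 Related work

**Stochastic MGDA.** Mercier et al. (2018) studied mean-square and almost-sure convergence under additional structural hypotheses. Liu and Vicente (2024) obtained convex rates for growing batches by assuming Lipschitz continuity of the MGDA weights. Zhou et al. (2022) showed that this assumption fails in general. They and Fernando et al. (2023) also exhibited failures caused by a bias that persists at a fixed batch size. Theorem 1 applies even when both bias and variance vanish and the average measure converges at rate $\widetilde O(T^{-1})$.

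For linearly growing batches, Chen et al. (2024) obtained $\widetilde O(T^{-1/4})$, and Huang and Chen (2026) obtained $\widetilde O(T^{-1/2})$ for a modified method. The closest work is Chen (2026), which supplies (2) and the substance of Lemma 1. The recent variance-reduced guarantee of Zhuo et al. (2026) also bounds an average over the iterates. We know of no earlier necessary and sufficient schedule condition for the last iterate of SMG, and of no earlier bound of the form (15).

**Single-objective last iterates.** The sufficiency half of Theorem 2 is a routine summability argument in the tradition of Robbins and Siegmund (1971) and Bertsekas and Tsitsiklis (2000). The new content is necessity. The Sard argument in Remark 1 is classical in stochastic approximation (Benaïm, 1999). The comparison of successive suffix averages in Theorem 3 is adapted from Shamir and Zhang (2013), who apply it to function values. Lemma 3 makes it available for the PS measure despite changing weights and biased directions.

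**Noise-induced drift.** Small noise is known to drive slow motion along manifolds of equilibria (Katzenberger, 1991), including manifolds of minimizers in deep learning (Blanc et al., 2020; Li et al., 2022). Theorem 1 uses a drift of this kind along Pareto-stationary arcs. Its proof relies on Lemma 2 and needs no diffusion limit.

## 5 Conclusion

For nonconvex objectives, the random output in the analysis of SMG cannot be replaced by the last iterate. With a constant stepsize, the series $\sum_t1/B_t$ that produces the logarithm in Chen's rate also decides whether the PS measure of the iterates must vanish. For convex objectives, the last iterate attains the same rate up to one further logarithmic factor. This note does not determine the optimal power of that logarithm, and it does not treat the last iterates of the momentum variants.

## Appendix A Comparison of guarantees

The table concerns SMG with a constant stepsize and $B_t=\Theta(t+1)$.

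| Objectives | Output | Squared PS measure | Source |
|---|---|---|---|
| Nonconvex | Random iterate | $O(T^{-1}\log T)$ in expectation | Chen (2026) |
| Nonconvex, $C^\infty$, coercive | Last iterate | Can be at least $1/8$ infinitely often, almost surely | Theorem 1 |
| Nonconvex | Last iterate | $O(\log T)$ in expectation, attained along a subsequence | Theorem 5 |
| Convex | Last iterate | $O(T^{-1}\log^2T)$ in expectation | Corollary 4 |

## Appendix B Divergence of the last iterate in expectation

The excursions in Theorem 1 are bounded and occur at random times. With one more coordinate, they can be made unbounded and placed at deterministic times. Under linear batch growth, (2) bounds the sum $\sum_{t\le T}\mathbb ER_S(x_t)$ by $O(\log T)$. The next theorem shows that its last term alone can have this order.

**Theorem 5 (Worst-case growth).** *Fix $L>0$, a constant stepsize $\alpha\le1/(2L)$, and batch sizes with $b(t+1)\le B_t\le b'(t+1)$.*

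*(a) Under Assumptions 1–2, $\mathbb ER_S(x_T)=O(\log T)$.*

*(b) There are a problem with $M=2$ and $p=3$ satisfying Assumptions 1–2, an initial point, a constant $c>0$, and deterministic times $T_k\to\infty$ such that*
$$
\Pr\big(R_S(x_{T_k})\ge c\log T_k\ \text{ for all }k\big)\ge0.99 .
$$

*Proof.* (a) For each $m$, we have $R_S(x)\le\|\nabla f_m(x)\|^2\le2L(f_m(x)-\inf f_m)$. Summing Lemma 1(c) gives
$$
\mathbb ER_S(x_T)\le2L\Delta_0+\tfrac32LM\sigma^2V_T=O(\log T).
$$

(b) By rescaling, we may assume that $L$ is a sufficiently large absolute constant.

**Step 1: Both objectives rise.** Use (11) with $(\theta,y)$ as Cartesian coordinates on $\mathbb R^2$, and choose $H$ to have mean one. In $n_m$, replace $y$ by a smooth compactly supported function that equals $y$ on $[-1/2,1/2]$. All gradients are periodic in $\theta$. Steps 2 and 4 of the proof of Theorem 1 apply with the denominators $1+y$ replaced by $1$. So does Lemma 2, which does not use a lower bound on the objectives.

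Now $h_m(\theta)=\theta+O(1)$, and $\phi=-5\theta+O(1)$ on $\{|y|\le y_0\}$. Start at the origin. The martingale in (6) is bounded in $L^2$ because $\sum_tB_t^{-2}<\infty$. Also, $V_t\ge(\alpha/b')\log(t+1)$. By Doob's inequality, there are $\kappa\in(0,1]$ and $C_0$ such that the event
$$
\mathcal E:=\{\theta_t\ge\kappa\log(t+1)-C_0\ \text{ for all }t\}
$$
has probability at least $0.99$.

**Step 2: A deterministic clock.** For $k\ge1$, let $\omega_k=\exp(4^k)$ and $\beta_k=2^k\sqrt{3\kappa/8}$. Define
$$
v(w):=\frac1{1+w^2}+\sum_{k\ge1}\big(\beta_k-|w-\omega_k|\big)_+,\qquad U(w):=-\int_0^wv,\qquad \ell(w):=\frac\kappa4\log(1+w^2).
$$
The $k$th bump has area $\beta_k^2$ and is supported in $[\omega_k/2,3\omega_k/2]$. These intervals are disjoint, so $v$ is $2$-Lipschitz.

For $\omega_k/2\le w<\omega_{k+1}/2$, we have
$$
-U(w)\le\frac\pi2+\frac\kappa24^k,\qquad \ell(w)\ge\frac\kappa2(4^k-\log2).
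$$
For $w<\omega_1/2$, we have $U(w)\ge-\pi/2$. Thus $U+\ell$ is bounded below.

Let $w_0=0$ and $w_{t+1}=w_t+\alpha v(w_t)$. This sequence increases to infinity. Since $v(w)\le1+\sqrt{2w}$ for $w\ge0$, we have $w_t=O((t+1)^2)$. Hence, for some constant $C_1$,
$$
\ell(w_t)\le\kappa\log(t+1)+C_1\quad\text{for all }t. \tag{16}
$$

Let $T_k$ be the first time with $w_t\ge\omega_k-\beta_k/2$. For large $k$, the preceding step has length at most $\alpha(1+\beta_k)\le\beta_k$. So $|w_{T_k}-\omega_k|\le\beta_k/2$, and $v(w_{T_k})\ge\beta_k/2$. Every step before $T_k$ has length at least $\alpha/(1+\omega_k^2)$, which gives $\log T_k\le3\cdot4^k+O(1)$. After discarding finitely many $k$, we obtain a constant $c>0$ with
$$
v(w_{T_k})^2\ge c\log T_k. \tag{17}
$$

**Step 3: Combining the two parts.** Fix a smooth function $\psi$ with bounded first and second derivatives, such that $\psi=0$ on $(-\infty,0]$ and $\psi(\xi)\ge\xi-1$ for all $\xi$. On $\mathbb R^3$, define
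$$
\hat f_{z,m}(\theta,y,w):=f_{z,m}(\theta,y)+U(w)+\psi\big(\ell(w)-\theta-C_0-C_1\big).
$$
The smoothness constant is bounded independently of $\kappa$, $C_0$ and $C_1$, and the gradient noise is bounded. Each averaged objective is at least
$$
\theta+U(w)+\big(\ell(w)-\theta\big)-O(1),
$$
so it is bounded below. Thus Assumptions 1–2 hold.

Start SMG at the origin, with the same batches as in Step 1. As long as the argument of $\psi$ is nonpositive, both columns of $Q_t$ have third coordinate $-v(w)$. A coordinate common to both columns does not affect the MGDA weights. So $(\theta,y)$ follows the process of Step 1, and $w$ follows the clock.

On $\mathcal E$, inequality (16) and induction show that the argument of $\psi$ stays nonpositive forever. At time $T_k$, every convex combination of the exact gradients then has third coordinate $-v(w_{T_k})$. By (17), $R_S(x_{T_k})\ge c\log T_k$. ∎

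## References

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1–68.

Bertsekas, D. P., & Tsitsiklis, J. N. (2000). Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization, 10*, 627–642.

Blanc, G., Gupta, N., Valiant, G., & Valiant, P. (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*.

Chen, L. (2026). Improved convergence rates for stochastic multi-gradient descent which close the gap: A proof by AI. arXiv:2607.18174.

Chen, L., Fernando, H., Ying, Y., & Chen, T. (2024). Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance. *Journal of Machine Learning Research, 25*.

Désidéri, J.-A. (2012). Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique, 350*, 313–318.

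Fernando, H., Shen, H., Liu, M., Chaudhury, S., Murugesan, K., & Chen, T. (2023). Mitigating gradient bias in multi-objective learning: A provably convergent approach. *ICLR*.

Fliege, J., & Svaiter, B. F. (2000). Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research, 51*, 479–494.

Huang, C., & Chen, L. (2026). Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update. arXiv:2607.15412.

Katzenberger, G. S. (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability, 19*, 1587–1628.

Li, Z., Wang, T., & Arora, S. (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.

Liu, S., & Vicente, L. N. (2024). The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning. *Annals of Operations Research, 339*.

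Mercier, Q., Poirion, F., & Désidéri, J.-A. (2018). A stochastic multiple gradient descent algorithm. *European Journal of Operational Research, 271*, 808–817.

Mukai, H. (1980). Algorithms for multicriterion optimization. *IEEE Transactions on Automatic Control, 25*, 177–186.

Robbins, H., & Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics*, 233–257.

Shamir, O., & Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*.

Zhou, S., Zhang, W., Jiang, J., Zhong, W., Gu, J., & Zhu, W. (2022). On the convergence of stochastic multi-objective gradient manipulation and beyond. *NeurIPS*.

Zhuo, F., Yang, Y., & Zhou, Y. (2026). ClipVR-MGDA: Optimal stochastic algorithm for generalized-smooth multi-objective optimization. arXiv:2612.12134.
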